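\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}

\title{Stabilization of stochastic approximation without knowledge of a Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\textbf{Abstract:} Kamal showed that stochastic approximation can be stabilized by adapting its step sizes if the limiting o.d.e.\ has a Lyapunov function with bounded Hessian. We give an adaptation that needs no condition on the Hessian and makes no use of the Lyapunov function. It uses only bounds, of arbitrary growth, on the drift, the noise and a one-sided modulus of continuity $\omega$ of the drift. In dimension at least two, a stabilizing step size rule based on such bounds exists if and only if $\int_0^1dr/\omega(r)=\infty$. We also find the best growth of the sum of the first $n$ step sizes that a deterministic stabilizing rule can guarantee: it is of order $\int_{1/n}^1dr/\omega(r)$.

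\section{Introduction}

The Robbins--Monro algorithm \cite{robbins} follows a vector field that can be observed only with noise. If its iterates are bounded, their limit set is described by the associated ordinary differential equation (o.d.e.) \cite{benaim}, \cite{kushner}. Boundedness has to be proved separately, and the usual criteria ask for much more than stability of the o.d.e. The test of Borkar and Meyn \cite{borkarmeyn} needs a globally Lipschitz drift with a stable scaling limit. Vidyasagar \cite{vidyasagar} needs a globally Lipschitz drift and a Lyapunov function of quadratic growth with bounded Hessian. Under drift conditions of the latter kind, Nguyen et al.\ \cite{nguyen} recently treated noise with $p$ moments and $p$-summable step sizes, for every $p>1$.

One can instead modify the algorithm. Expanding truncations \cite{chen}, \cite{amp} work under local assumptions alone, but they restart the iteration at every truncation. The expanding projections of Andrieu and Vihola \cite{av} avoid restarts. Their analysis assumes a Lyapunov function with bounded Hessian that the projections do not increase. The work closest to ours is that of Kamal \cite{kamal}, who changes nothing but the step size, replacing $a(n)$ by $a(n)/g(y_n)$ at the iterate $y_n$. He proves that the iterates approach a sublevel set of a Lyapunov function $W$, and that only finitely many steps are altered when $g=1$ near that set. He too assumes that $W$ has a bounded Hessian. For noiseless iterations, step size feedback designed from a Lyapunov function was studied by Karafyllis and Gr\"une \cite{kg}.

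We remove the Hessian assumption. Our rule takes the step $a(n)$ inside a ball and the step $b(n)/g(y_n)$ outside it, where $b(n)\le a(n)$ is an explicit deterministic sequence. The function $g$ bounds the drift, the noise and the rate at which the o.d.e.\ contracts distances. Theorem~\ref{main} gives the conclusions of \cite{kamal} whenever some continuously differentiable Lyapunov function exists. Since that function need not be known, a converse theorem can supply it, and global asymptotic stability of the o.d.e.\ becomes sufficient for convergence. The result covers every locally Lipschitz drift, of any growth, and noise with $p>1$ moments.

We then find the limits of this form of stabilization. The bound on contraction is expressed through a modulus $\omega$, and our rule works if $\omega$ satisfies Osgood's condition. For every other modulus, all step size rules fail in dimension two or more, even randomized rules with full memory and exact observations (Theorem~\ref{impossible}). Theorem~\ref{speed} shows that the slowdown caused by $b(n)$ is of the smallest possible order. In particular, for $a(n)=(n+1)^{-\alpha}$ with $\alpha<1$, no scaling $a(n)/g(y_n)$ fixed in advance can replace our rule.

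Several ingredients come from earlier work. The reduction of stability to recurrence in Section~3 is classical \cite{kushner} and is also the first step in \cite{kamal}. The pairing of $p$ moments with $p$-summable steps appears in \cite{nguyen}. Bena\"{\i}m \cite{benaim} and Bena\"{\i}m and Hirsch \cite{bh} showed that bounded iterates with small enough steps are asymptotic to a single o.d.e.\ trajectory. In Section~4 we adapt this shadowing idea to iterates that may be escaping to infinity, and use it to prove boundedness. Section~5 alters a vector field where the algorithm does not look, as in the resisting oracle arguments of \cite{ny}. Unlike \cite{amp} and \cite{av}, we do not treat Markovian noise.

\section{Preliminaries}

The value of the positive constant $c$ may change from line to line. In pathwise arguments it may depend on the sample path. We study the iteration
\begin{equation}\label{SA}
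y_{n+1}=y_n+\gamma_n[h(y_n)+M_{n+1}],\qquad t_n:=\sum_{k<n}\gamma_k,
\end{equation}
in $\R^d$, together with the o.d.e.
\begin{equation}\label{ode}
\dot x(t)=h(x(t)).
\end{equation}
Here $(M_n)$ is adapted to a filtration $(\F_n)$ and $y_0$ is $\F_0$-measurable. The steps $\gamma_n$ will be derived from deterministic nominal steps $a(n)$. Fix $p\in(1,\infty)$. The basic assumptions are as follows.

\begin{itemize}
\item[\textbf{(B1)}] $h$ is continuous.
\item[\textbf{(B2)}] $a(n)>0$, $\sum_na(n)=\infty$ and $\sum_na(n)^p<\infty$.
\item[\textbf{(B3)}] $\E[M_{n+1}|\F_n]=0$ and $\E[\|M_{n+1}\|^p|\F_n]\le f(y_n)$ a.s., where $f$ is measurable and locally bounded.
\item[\textbf{(B4)}] There are a continuously differentiable $W:\R^d\to[0,\infty)$, tending to infinity with $\|x\|$, and a number $M>0$ such that $h\cdot\nabla W<0$ on $\{W\ge M\}$.
\end{itemize}
We write $H:=\{W\le M\}$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive, and $\omega(r)\ge r\wedge1$. Put
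\[
\Phi(r):=\int_r^1\frac{dv}{\omega(v)},\qquad 0\le r\le1.
\]
The modulus is \emph{Osgood} if $\Phi(0)=\infty$. The function $\lambda\mapsto\Phi(e^{-\lambda})$ vanishes at $0$, and its derivative $e^{-\lambda}/\omega(e^{-\lambda})$ is nonincreasing and at most $1$. Hence
\begin{equation}\label{Phi}
\Phi(r)\le\log(1/r),\qquad \Phi(r^k)\le k\,\Phi(r)\quad\text{for }k\ge1.
\end{equation}

The user chooses a modulus $\omega$ and a measurable, locally bounded function $g:\R^d\to[1,\infty)$. They are related to the problem by the next assumption.

\begin{itemize}
\item[\textbf{(B5)}] There is $R_0\ge0$ such that, whenever $\|y\|\ge R_0$ and $\|x-y\|\le1$,
\begin{itemize}
\item[(i)] $\|h(x)\|\le g(y)$ and $f(y)\le g(y)^p$;
\item[(ii)] $(x-y)\cdot(h(x)-h(y))\ge-g(y)\,\|x-y\|\,\omega(\|x-y\|)$.
\end{itemize}
\end{itemize}
If $W$ has some regularity, (ii) is not needed and the following will serve instead.
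\begin{itemize}
\item[\textbf{(B5$'$)}] There is $R_0\ge0$ such that, whenever $\|y\|\ge R_0$ and $\|x-y\|\le1$, we have $\|h(y)\|\le g(y)$, $f(y)\le g(y)^p$ and
\[
\|\nabla W(x)-\nabla W(y)\|\le ce^{\|y\|}\|x-y\|.
\]
\end{itemize}

\begin{remark}\label{compare}
The hypotheses of \cite{kamal} include \textbf{(B2)}--\textbf{(B4)} with $p=2$, a locally Lipschitz $h$, and a bounded Hessian for $W$. For locally Lipschitz $h$, assumption \textbf{(B5)} only tells the user how to choose $g$. It holds with $\omega(r)=r\wedge1$ and $g(y)=G(\|y\|+1)$, where $G\ge1$ is nondecreasing and $G(L)$ bounds $\|h\|$, $f^{1/p}$ and the Lipschitz constant of $h$ on the ball of radius $L$. If the Hessian is bounded, \textbf{(B5$'$)} holds as soon as $g$ bounds $\|h\|$ and $f^{1/p}$.
\end{remark}

We now define the scheme. Until the end of Section~4, $\omega$ is an Osgood modulus. Set
\[
q:=p\wedge2,\qquad m:=\frac{2q+1}{q-1}\ge5,
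\]
and define $\rho:[0,\infty)\to(0,1/2]$ by $\Phi(\rho(s))=\Phi(1/2)+5s$. Osgood's condition is what makes this possible for all $s$. We have
\[
\rho'=-5\,\omega(\rho),\qquad \rho(s)\le\tfrac12e^{-5s}.
\]
Choose a deterministic sequence $b(n)$ such that, with $s_n:=\sum_{k<n}b(k)$ and $\rho_n:=\rho(s_n)$,
\begin{equation}\label{b}
0<b(n)\le a(n)\wedge\rho_n^m,\qquad s_n\to\infty.
\end{equation}
The recursion $b(n)=a(n)\wedge\rho_n^m$, which we call the \emph{greedy choice}, always gives such a sequence. Indeed, if $s_n$ were bounded, then $b(n)=a(n)$ for all large $n$, contrary to \textbf{(B2)}. From (\ref{b}) we get
\begin{equation}\label{rho}
\rho_{n+1}\ge\rho_n-5\rho_n^5\ge\tfrac12\rho_n,\qquad
\sum_nb(n)\rho_n\le2\int_0^\infty\rho(s)\,ds<\infty.
\end{equation}
Finally, choose any radius $R\in[0,\infty)$ and let
\begin{equation}\label{rule}
\gamma_n:=\begin{cases}a(n),&\|y_n\|<R,\\ b(n)/g(y_n),&\|y_n\|\ge R.\end{cases}
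\end{equation}
Neither $W$ nor $R_0$ enters this rule.

\begin{remark}\label{steps}
We always have $b(n)/g(y_n)\le\gamma_n\le a(n)$. Thus $\gamma_n\to0$, and on every bounded sample path $t_n\ge cs_n\to\infty$.
\end{remark}

\section{A recurrence test for stability}

We first control the noise on bounded sets.

\begin{lemma}\label{noise}
Assume \textbf{(B2)} and \textbf{(B3)}. For a positive integer $L$, let $\xi_n:=\I\{\|y_n\|\le L\}\gamma_nM_{n+1}$. Then, almost surely,
\[
\epsilon_n:=\sup\Big\{\Big\|\sum_{i=n}^{k-1}\xi_i\Big\|:\ k\ge n,\ t_k-t_n\le1\Big\}\to0.
\]
\end{lemma}

\begin{proof}
We have $\E[\|\xi_n\|^p|\F_n]\le c\gamma_n^p\le ca(n)^p$. Let
\[
\xi_n':=\xi_n\I\{\|\xi_n\|\le1\}-\E[\xi_n\I\{\|\xi_n\|\le1\}|\F_n].
\]
Since $\E\|\xi_n-\xi_n'\|\le2\E\|\xi_n\|^p$, the series $\sum(\xi_n-\xi_n')$ converges absolutely a.s. It remains to treat $\xi_n'$. If $p\le2$, then $\E\|\xi_n'\|^2\le\E\|\xi_n\|^p$, so $\sum\xi_n'$ converges a.s.\ and the lemma follows.

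Let $p>2$ and $\ell:=2(p-1)\ge p$. Burkholder's inequality \cite[Theorem 21.1]{burkholder} gives, for martingale differences $\Delta_n$,
\[
\E\sup_k\Big\|\sum_{n<k}\Delta_n\Big\|^\ell\le
c\,\E\Big(\sum_n\E[\|\Delta_n\|^2|\F_n]\Big)^{\ell/2}+c\sum_n\E\|\Delta_n\|^\ell .
\]
Put $I_j:=\{n:j\le t_n<j+1\}$. The event $\{n\in I_j\}$ is in $\F_n$, so we may take $\Delta_n=\I\{n\in I_j\}\xi_n'$. Let $Z_j:=\sup_k\|\sum_{n<k}\Delta_n\|$. We have $\E[\|\xi_n'\|^2|\F_n]\le c\gamma_n^2$ and $\E[\|\xi_n'\|^\ell|\F_n]\le c\gamma_n^p$. Since $\sum_{I_j}\gamma_n\le1+\sup_na(n)$, H\"older's inequality gives
\[
\Big(\sum_{I_j}\gamma_n^2\Big)^{p-1}\le\Big(\sum_{I_j}\gamma_n\Big)^{p-2}\sum_{I_j}\gamma_n^p\le c\sum_{I_j}\gamma_n^p.
\]
Therefore $\sum_j\E Z_j^\ell\le c\sum_na(n)^p<\infty$. So, almost surely, $Z_j\to0$ and each series $\sum_{I_j}\xi_n'$ converges.

If $t_k-t_n\le1$ and $j=\lfloor t_n\rfloor$, then $\|\sum_{i=n}^{k-1}\xi_i'\|\le2Z_j+2Z_{j+1}$. This settles the paths on which $t_n\to\infty$. On the other paths, all large $n$ lie in a single $I_j$, and $\sum\xi_n'$ converges.
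\end{proof}

\begin{proposition}\label{test}
Assume \textbf{(B1)}--\textbf{(B4)}. Almost surely on the event $\{\liminf_n\|y_n\|<\infty\}$, we have $\limsup_nW(y_n)\le M$.
\end{proposition}

\begin{proof}
Fix a path in this event on which Lemma~\ref{noise} holds for every $L$. Choose $M'>M$ such that $K:=\{W\le M'\}$ is visited infinitely often. Choose $L$ so that the closed ball of radius $L$ contains all points within distance $1$ of $K$. Let $C\ge1$ bound $\|h\|$ and $\|\nabla W\|$ on this ball. By compactness, there is $\delta>0$ with $h\cdot\nabla W\le-2\delta$ on $\{M\le W\le M'\}$.

Let $0<\tau\le1/(3C)$ and $n':=\inf\{k:t_k\ge t_n+\tau\}$. We consider only indices $n$ so large that $\epsilon_k\le\tau^2$ and $\gamma_k\le\tau$ for all $k\ge n$. Then $t_k-t_n\le2\tau\le1$ for all finite $k\in[n,n']$. If $y_n\in K$, induction on $k$ gives, for these $k$,
\begin{equation}\label{move}
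\|y_k-y_n\|\le2C\tau+\tau^2\le3C\tau\le1,\qquad W(y_k)\le W(y_n)+3C^2\tau.
\end{equation}
If $n'$ were infinite, both $(y_k)$ and $(t_k)$ would be bounded, contrary to Remark~\ref{steps}. So $n'<\infty$. Uniform continuity of $h$ and $\nabla W$ on the ball now gives
\begin{align*}
y_{n'}-y_n&=(t_{n'}-t_n)\,h(y_n)+o(\tau),\\
W(y_{n'})-W(y_n)&=(t_{n'}-t_n)\,h(y_n)\cdot\nabla W(y_n)+o(\tau),
\end{align*}
as $\tau\to0$, uniformly over the indices considered.

Take $\tau$ so small that the last error is at most $\delta\tau$ and $M+3C^2\tau\le M'$. If $W(y_n)\ge M$, then $W(y_{n'})\le W(y_n)-\delta\tau$. Otherwise $W(y_{n'})\le M+3C^2\tau$. In both cases $y_{n'}\in K$, so the argument can be repeated. Along $n,n',n'',\dots$, the value of $W$ falls to $M+3C^2\tau$ or less and never again exceeds that level. By (\ref{move}), $\limsup_kW(y_k)\le M+6C^2\tau$. Let $\tau\to0$.
\end{proof}

To prove stability it is therefore enough to exclude $\|y_n\|\to\infty$.

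\section{A sufficient condition for recurrence}

Let $A$ be the event that $\|y_n\|\ge R\vee R_0$ for all large $n$. It contains the event $\{\|y_n\|\to\infty\}$.

\begin{lemma}\label{tail}
Assume \textbf{(B2)}, \textbf{(B3)}, and either \textbf{(B5)} or \textbf{(B5$'$)}. Almost surely on $A$, the series $\zeta_n:=\sum_{k\ge n}\gamma_kM_{k+1}$ converges and $\|\zeta_n\|=o(\rho_n^2)$.
\end{lemma}

\begin{proof}
The variables $\eta_n:=\I\{\|y_n\|\ge R\vee R_0\}\gamma_nM_{n+1}/\rho_n^2$ are martingale differences. By (\ref{b}) and the choice of $m$, we have $b(n)^{q-1}\le\rho_n^{2q+1}$. Hence
\[
\E\|\eta_n\|^q\le b(n)^q\rho_n^{-2q}\le b(n)\rho_n,
\]
which is summable by (\ref{rho}). Since $q\le2$, the truncation argument in the proof of Lemma~\ref{noise} shows that $\sum\eta_n$ converges a.s. As $\rho_n$ decreases, summation by parts shows that $\sum\rho_k^2\eta_k$ converges and
\[
\Big\|\sum_{k\ge n}\rho_k^2\eta_k\Big\|\le\rho_n^2\,\sup_{l\ge n}\Big\|\sum_{k=n}^l\eta_k\Big\|=o(\rho_n^2).
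\]
On $A$ the left side equals $\|\zeta_n\|$ for large $n$.
\end{proof}

Fix a path in $A$ on which Lemma~\ref{tail} holds, and let $t_\infty:=\lim t_n\le\infty$. For large $n$ and $t\in[t_n,t_{n+1}]$ put
\[
w(t):=y_n+\zeta_n+(t-t_n)h(y_n),\qquad r(t):=\rho\big(s_n+(t-t_n)g(y_n)\big).
\]
By (\ref{SA}) and (\ref{rule}), the definitions on adjacent intervals agree at the common endpoint. On $[t_n,t_{n+1}]$ we have $\rho_n/2\le r(t)\le\rho_n$ and $\|w(t)-y_n\|\le\|\zeta_n\|+b(n)=o(\rho_n^2)$. So there is $n_0$ such that, for $n\ge n_0$, we have $\|y_n\|\ge R\vee R_0$ and
\begin{equation}\label{close}
\|w(t)-y_n\|\le\tfrac14r(t)^2\qquad\text{for }t\in[t_n,t_{n+1}].
\end{equation}

\begin{proposition}\label{shadow}
Assume \textbf{(B1)}--\textbf{(B3)} and \textbf{(B5)}. Almost surely on $A$, there is a solution $x(\cdot)$ of (\ref{ode}) on $[t_{n_0},t_\infty)$ such that $\|y_n-x(t_n)\|\le2\rho_n$ for all $n\ge n_0$.
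\end{proposition}

\begin{proof}
Let $N>n_0$. By Peano's theorem there is a solution $x=x^N$ of (\ref{ode}) with $x(t_N)=w(t_N)$. Continue it backward in time as far as possible. We claim that $\|x(t)-w(t)\|<r(t)$ at every $t\in[t_{n_0},t_N]$ at which it is defined.

Suppose not, and let $t^*<t_N$ be the largest time at which equality holds. Let $t^*\in[t_n,t_{n+1})$, and write $x,w,r$ for the values at $t^*$. By (\ref{close}), $\|x-y_n\|\le2r\le1$. Taking right derivatives at $t^*$ and using \textbf{(B5)}, we get
\begin{align*}
\frac12\frac{d}{dt}\|x-w\|^2
&=(x-y_n)\cdot(h(x)-h(y_n))+(y_n-w)\cdot(h(x)-h(y_n))\\
&\ge-2r\,\omega(2r)\,g(y_n)-\tfrac12r^2g(y_n)\\
&\ge-\tfrac92\,r\,\omega(r)\,g(y_n)\\
&>-5\,r\,\omega(r)\,g(y_n)=\frac12\frac{d}{dt}r^2.
\end{align*}
So $\|x(t)-w(t)\|>r(t)$ just after $t^*$. This contradicts the choice of $t^*$ and proves the claim.

In particular, $x^N$ cannot blow up on $[t_{n_0},t_N]$, so it is defined on this whole interval. On each compact subinterval of $[t_{n_0},t_\infty)$, the functions $x^N$ with $N$ large are uniformly bounded, and hence uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a solution $x(\cdot)$ with $\|x(t)-w(t)\|\le r(t)$. Now use (\ref{close}).
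\end{proof}

\begin{lemma}\label{recur}
Assume \textbf{(B1)}--\textbf{(B4)} and either \textbf{(B5)} or \textbf{(B5$'$)}. Then $\liminf_n\|y_n\|<\infty$ a.s.
\end{lemma}

\begin{proof}
Consider a path, outside the null sets above, on which $\|y_n\|\to\infty$.

Suppose \textbf{(B5)} holds. By \textbf{(B4)}, the solution in Proposition~\ref{shadow} satisfies $W(x(t))\le M\vee W(x(t_{n_0}))$. It is therefore bounded, and so is $(y_n)$. This is a contradiction.

Suppose \textbf{(B5$'$)} holds. Since $\|w(t_{n+1})-w(t_n)\|\le b(n)$, we have $\|y_n\|\le c+s_n$. For large $n$ we also have $h(y_n)\cdot\nabla W(y_n)<0$. Then (\ref{close}) gives
\begin{align*}
W(w(t_{n+1}))-W(w(t_n))
&\le\int_{t_n}^{t_{n+1}}h(y_n)\cdot\big(\nabla W(w(t))-\nabla W(y_n)\big)\,dt\\
&\le c\,b(n)e^{s_n}\rho_n^2\le c\,b(n)\rho_n.
\end{align*}
By (\ref{rho}), $W(w(t_n))$ is bounded. So $(y_n)$ is bounded, which is again a contradiction.
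\end{proof}

These steps combine to give the stability theorem.

\begin{theorem}\label{main}
Assume \textbf{(B1)}--\textbf{(B4)} and either \textbf{(B5)} or \textbf{(B5$'$)}. Let $\omega$ be Osgood, and let the steps be given by (\ref{rule}) with any $R$. Then the following hold almost surely.
\begin{enumerate}
\item[(i)] $\sup_n\|y_n\|<\infty$, $y_n\to H$ and $\sum_n\gamma_n=\infty$.
\item[(ii)] The limit set of $(y_n)$ is internally chain transitive for (\ref{ode}).
\item[(iii)] If $H\subset\{\|x\|<R\}$, then $\gamma_n=a(n)$ for all large $n$.
\item[(iv)] If $\inf_n(n+1)a(n)>0$ and $b$ is the greedy choice, then
\[
\liminf_n\ t_n/\Phi(1/n)>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{recur}, Proposition~\ref{test} and Remark~\ref{steps}. Part (iii) follows from (i), because $H$ is compact.

For (ii) we use a deterministic result of Bena\"{\i}m, Hofbauer and Sorin \cite[Proposition 1.3 and Theorem 3.6]{bhs}, which does not require unique solutions. It says that a bounded sequence satisfying (\ref{SA}) has an internally chain transitive limit set if $\gamma_n\to0$, $t_n\to\infty$ and, for every $T$,
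\[
\sup\Big\{\Big\|\sum_{i=n}^{k-1}\gamma_iM_{i+1}\Big\|:k\ge n,\ t_k-t_n\le T\Big\}\to0.
\]
Their linear growth hypothesis is met by changing $h$ outside a ball that contains the sequence. Lemma~\ref{noise}, with $L\ge\sup_n\|y_n\|$, gives the displayed condition for $T=1$, and hence for every $T$.

For (iv), by Remark~\ref{steps} it is enough to bound $s_n$ from below. If $\rho_n^m\le n^{-1/2}$, then (\ref{Phi}) gives
\[
\Phi(1/n)\le2m\,\Phi(\rho_n)=2m\big(\Phi(1/2)+5s_n\big).
\]
Otherwise $b(k)\ge a(k)\wedge n^{-1/2}\ge c/(k+1)$ for $\sqrt n\le k<n$. For large $n$ this gives $s_n\ge c\log n\ge c\,\Phi(1/n)$. Since $\Phi(1/n)\to\infty$, the claim follows.
\end{proof}

An equilibrium $y^*$ is \emph{globally asymptotically stable} if it is Lyapunov stable and all solutions converge to it. For continuous $h$, Kurzweil's converse theorem \cite{kurzweil} (see also \cite{cls}) then provides a smooth $W$, tending to infinity with $\|x\|$, such that $W(y^*)=0$, while $W>0$ and $h\cdot\nabla W<0$ elsewhere. This allows a version of the theorem in which no Lyapunov function appears.

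\begin{theorem}\label{gas}
Assume \textbf{(B1)}--\textbf{(B3)} and \textbf{(B5)} with $\omega$ Osgood, and use the steps (\ref{rule}).
\begin{enumerate}
\item[(i)] If $y^*$ is globally asymptotically stable for (\ref{ode}), then $y_n\to y^*$ a.s.
\item[(ii)] Suppose only that every solution of (\ref{ode}) is bounded in forward time, and that $R=R_0=0$. Then, almost surely, $(y_n)$ is bounded, $t_n\to\infty$, and $\|y_n-x(t_n)\|\to0$ for some solution $x(\cdot)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), Kurzweil's function satisfies \textbf{(B4)} with $M=1/k$ for every $k$, and Theorem~\ref{main} applies. In (ii), $A$ is the whole sample space, so the assertion follows from Proposition~\ref{shadow} and Remark~\ref{steps}.
\end{proof}

\section{Necessary conditions for stabilization}

We now allow any modulus $\omega$ and any way of choosing the steps. A \emph{rule} is a sequence of measurable maps giving
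\[
\gamma_n=\Gamma_n(U,y_0,Y_0,\dots,Y_n)\in[0,\infty),\qquad Y_k:=h(y_k)+M_{k+1},
\]
where $U$ is an auxiliary random variable. The rule is \emph{deterministic} if it does not use $U$. The current observation $Y_n$ is available, so clipping, normalization and rejection of steps are all rules in this sense. A rule \emph{stabilizes} a problem if, almost surely, $\sup_n\|y_n\|<\infty$ and $t_n\to\infty$.

Let $\mathcal H_\omega$ be the set of vector fields $h$ on $\R^d$ that have a globally asymptotically stable equilibrium and satisfy
\begin{equation}\label{class}
\|h(y)\|\le1,\qquad\|h(y)-h(y')\|\le\omega(\|y-y'\|).
\end{equation}
The \emph{run} of a rule on $h$ is the sequence (\ref{SA}) with $y_0=0$ and no noise. For $h\in\mathcal H_\omega$, this problem satisfies \textbf{(B1)} and \textbf{(B3)}--\textbf{(B5)} for every $g\ge1$.

Both lower bounds use the same family of fields. Let $d\ge2$ and write $y=(x,z,v)\in\R\times\R\times\R^{d-2}$. Let $\pi$ denote the nearest point projection onto the closed unit ball, in any dimension. Put
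\[
\chi(z):=1\wedge(1+z)^+,\qquad
\psi(z):=\begin{cases}(-z)^+,&z\ge-1,\\ \pi(z+2),&z\le-1.\end{cases}
\]
Given $1$-Lipschitz functions $u,\beta,\theta:\R\to[0,1]$, define
\begin{equation}\label{field}
F(x,z,v):=\begin{pmatrix}
\chi(z)u(x)-(1-\chi(z))\pi(x)\\
-\big(\omega(z^+)-\theta(x)\big)^+-\chi(z)\beta(x)-\psi(z)\\
-\pi(v)
\end{pmatrix}.
\end{equation}
On the first axis, $F(x,0,0)=(u(x),-\beta(x),0)$. Iterates that start on this axis stay on it as long as they visit only zeros of $\beta$. We shall arrange this while making $\beta$ push every o.d.e.\ solution into $\{z<0\}$.

\begin{lemma}\label{family}
If no solution of $\dot y=F(y)$ stays in $\{z\ge0\}$ for all $t\ge0$, then $F/10\in\mathcal H_\omega$. If $\theta>0$ everywhere, then $F$ is locally Lipschitz.
\end{lemma}

\begin{proof}
We have $\|F\|\le5$. Between points at distance $r\le1$, the three components of $F$ change by at most $3r$, $\omega(r)+4r$ and $r$, whose sum is at most $9\omega(r)$. For $r\ge1$, the change in $F$ is at most $10=10\,\omega(r)$. So $F/10$ satisfies (\ref{class}).

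In the region $-1\le z<0$ we have $\dot z\le z$. Thus every solution reaches $\{z\le-1\}$. On that half-space,
\[
F=-\big(\pi(x),\pi(z+2),\pi(v)\big).
\]
So the half-space is forward invariant, and $(0,-2,0)$ is globally asymptotically stable.

If $\theta>0$, the term $(\omega(z^+)-\theta(x))^+$ vanishes near each point with $z\le0$. It is locally Lipschitz where $z>0$, because $\omega$ is concave. All other terms are Lipschitz.
\end{proof}

\begin{theorem}\label{impossible}
Let $d\ge2$ and suppose that $\omega$ is not Osgood. For every rule and every $\epsilon>0$, there is a locally Lipschitz $h\in\mathcal H_\omega$ on which, with probability at least $1-\epsilon$, the run is
\[
y_n=(t_n/10,0,0)\quad\text{for all }n.
\]
On this event, either $\|y_n\|\to\infty$ or $\sum_n\gamma_n<\infty$.
\end{theorem}

\begin{proof}
First run the rule on the constant field $(1/10,0,0)$. The first coordinates of the iterates form a nondecreasing sequence, so the closure $S$ of their range is countable. By Fubini's theorem, $\mathbb P(x\in S)=0$ for almost every $x$. For each $k\ge1$ choose such a point $\kappa_k\in[k+1,k+2]$. Then choose $\delta_k\in(0,1]$ with
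\[
\mathbb P\big(\operatorname{dist}(\kappa_k,S)\le\delta_k\big)\le\epsilon2^{-k}.
\]
In (\ref{field}) take $u\equiv1$ and
\[
\beta(x):=\sup_k\,(\delta_k-|x-\kappa_k|)^+,\qquad
\theta(x):=1\wedge\inf_k\Big(\tfrac14\delta_k^2+\operatorname{dist}\big(x,[k/2,k]\big)\Big).
\]
These functions are $1$-Lipschitz. Also $\theta>0$, since for each $x$ the distances tend to infinity with $k$. Let $h:=F/10$. With probability at least $1-\epsilon$, $\beta$ vanishes on $S$. On that event, induction shows that the run on $h$ with the same $U$ coincides with the run on the constant field.

It remains to check the hypothesis of Lemma~\ref{family}. Suppose that a solution of $\dot y=F(y)$ stays in $\{z\ge0\}$. Then $\dot x=1$ and $z$ is nonincreasing. Choose $k$ with
\[
k/2>\max\{x(0),\,2\Phi(0)+2z(0)\}.
\]
While $x\in[k/2,k]$ and $z>\delta_k^2/2$, we have $\omega(z)\ge\delta_k^2/2\ge2\theta(x)$, and so $\dot z\le-\omega(z)/2$. This can last for a time of at most
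\[
2\int_0^{z(0)}\frac{dr}{\omega(r)}\le2\Phi(0)+2z(0)<k/2.
\]
Hence $z\le\delta_k^2/2$ when $x=k$. The solution then crosses $[\kappa_k-\delta_k,\kappa_k+\delta_k]$, over which the integral of $\beta$ is at least $\delta_k^2$. This makes $z$ negative, a contradiction.
\end{proof}

\begin{corollary}\label{iff}
Fix $p>1$, a modulus $\omega$ and a measurable, locally bounded $g\ge1$. For $d\ge2$, there is a single rule that stabilizes all problems satisfying \textbf{(B1)} and \textbf{(B3)}--\textbf{(B5)} if and only if
\[
\int_0^1\frac{dr}{\omega(r)}=\infty.
\]
For $d=1$, such a rule exists for every $\omega$.
\end{corollary}

\begin{proof}
For $d\ge2$, combine Theorem~\ref{main}, with $a(n)=1/(n+1)$, and Theorem~\ref{impossible}. Let $d=1$. By \textbf{(B4)}, $W'$ has no zeros outside a bounded interval. Since $W\to\infty$, we get $xW'(x)>0$, and hence $xh(x)<0$, for large $|x|$. So \textbf{(B4)} and \textbf{(B5$'$)} hold with $W(x)=x^2$. Apply Theorem~\ref{main} to the rule built from the modulus $r\wedge1$.
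\end{proof}

The last theorem shows that the order $\Phi(1/n)$ in Theorem~\ref{main}(iv) cannot be improved.

\begin{theorem}\label{speed}
Let $d\ge2$ and let $\omega$ be any modulus. Suppose that a deterministic rule with $\gamma_n\le1$ has a bounded run on every $h\in\mathcal H_\omega$. Then there is $h\in\mathcal H_\omega$ on which $t_n=O(\Phi(1/n))$.
\end{theorem}

\begin{proof}
Suppose instead that $\limsup_nt_n/\Phi(1/n)=\infty$ on every $h\in\mathcal H_\omega$. In particular, $t_n\to\infty$ on every such $h$. We construct a field in $\mathcal H_\omega$ with an unbounded run. In (\ref{field}) we take $\theta\equiv0$, $u(x)=1/4$ for $x\le1/2$, and
\[
u(x)=\big(|x-k|\vee d_k\big)^2\qquad\text{for }|x-k|\le\tfrac12,\quad k=1,2,\dots
\]
The numbers $d_k\in(0,1/2]$ are chosen in turn. For any choice, $u$ is positive and $1$-Lipschitz.

Suppose that $d_1,\dots,d_{k-1}$ have been chosen. Let $u_k$ equal $u$ on $(-\infty,k-\frac12]$, equal $(k-x)|k-x|$ on $[k-\frac12,k+\frac12]$, and equal $-1/4$ further right. The field
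\[
h_k(x,z,v):=\tfrac1{10}\big(u_k(x),-\pi(z),-\pi(v)\big)
\]
belongs to $\mathcal H_\omega$, with equilibrium $(k,0,0)$. Its run has the form $(x_i,0,0)$. Since $0<u_k(x)\le k-x$ for $x<k$, $\gamma_i\le1$ and $t_i\to\infty$, the sequence $x_i$ is nondecreasing, stays below $k$ and tends to $k$.

Put $D_i:=k-x_i$, and let $N$ be the first index with $D_N\le1/2$. For $i\ge N$ we have $D_{i+1}=D_i-\gamma_iD_i^2/10$, and so
\begin{equation}\label{D}
\frac{\gamma_i}{10}\le\frac1{D_{i+1}}-\frac1{D_i}\le\frac15 .
\end{equation}
In particular, $D_n\ge1/n$ for large $n$. By our supposition, we can choose $n=n_k>400$ with
\[
D_n\ge1/n,\qquad \frac{t_n/2-t_N}{10}\ge k+7\Phi(1/n).
\]
The steps $\gamma_j$ with $j<n$ and $t_j\ge t_n/2$ add up to at least $t_n/2-1\ge1$. So one of them, with index $j=j_k>N$, is at least $1/n$. The interval $J_k:=[x_j,x_{j+1}]$ lies in $[k-\frac12,k)$, and its length is $\gamma_jD_j^2/10\ge1/(10n^3)$. Using this, (\ref{D}) and (\ref{Phi}), we obtain
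\begin{equation}\label{gap}
\tfrac14|J_k|^2>n_k^{-7},\qquad
\frac1{D_j}-2\ge\frac{t_j-t_N}{10}\ge k+\Phi(n_k^{-7}).
\end{equation}
Set $d_k:=D_{j+1}$. Then $u=u_k$ on $(-\infty,x_{j+1}]$. This completes stage $k$.

Let $\beta$ be the sum of the tent functions with slopes $\pm1$ based on the disjoint intervals $J_k$, and let $h:=F/10$. The runs on $h_k$ and $h_{k+1}$ agree up to the iterate with index $j_k+1$, and $j_{k+1}>j_k$. These initial segments therefore define a single nondecreasing sequence $x_i\to\infty$. It avoids the interior of every $J_k$, so $h(x_i,0,0)=(u(x_i)/10,0,0)$ for all $i$. By induction, $(x_i,0,0)$ is the run on $h$. This run is unbounded.

Finally, we check that $h\in\mathcal H_\omega$. Suppose that a solution of $\dot y=F(y)$ stays in $\{z\ge0\}$. Then $\dot x=u(x)$, so $x\to\infty$, and $\dot z=-\omega(z)-\beta(x)$. Take $k\ge\max\{1,\,x(0)+\frac12,\,z(0)\}$. In the notation of stage $k$, the time taken by $x$ to move from $k-\frac12$ to the left end of $J_k$ is $1/D_j-2$. By (\ref{gap}), this is at least $\int_{n_k^{-7}}^kdr/\omega(r)$. So $z\le n_k^{-7}$ on arrival. While $x$ crosses $J_k$, the coordinate $z$ decreases by at least
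\[
\int_{J_k}\frac{\beta(x)}{u(x)}\,dx\ge\tfrac14|J_k|^2>n_k^{-7},
\]
which is impossible. Lemma~\ref{family} gives $h\in\mathcal H_\omega$, contradicting the hypothesis on the rule.
\end{proof}

\begin{remark}
Let $\omega(r)=r\wedge1$ and $a(n)=(n+1)^{-\alpha}$ with $1/2<\alpha<1$. On a bounded run, the steps $a(n)/g(y_n)$ of \cite{kamal} give $t_n\ge cn^{1-\alpha}$. By Theorem~\ref{speed}, for each locally bounded $g\ge1$ they are therefore unstable on some $h\in\mathcal H_\omega$. The rule (\ref{rule}), with the same $g$, converges on all of $\mathcal H_\omega$. For the same reason, no deterministic rule with $\gamma_n\le1$ can be both stable and eventually equal to $a(n)$ on all of $\mathcal H_\omega$. So the condition on $R$ in Theorem~\ref{main}(iii) cannot be removed by a better choice of such a rule.
\end{remark}

We close with two examples.

\begin{example}
Let $p=2$ and $1/2<\alpha\le1$. With $\omega(r)=r\wedge1$ we have $\rho(s)=e^{-5s}/2$ and $m=5$. The sequence $b(n)=1/(100(n+1))$ satisfies (\ref{b}), since it gives $\rho_n^5\ge e^{-1/4}(n+1)^{-1/4}/32$. With $g(y)=e^{\|y\|}$, the rule is
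\[
\gamma_n=\begin{cases}(n+1)^{-\alpha},&\|y_n\|<R,\\[4pt] \dfrac{e^{-\|y_n\|}}{100(n+1)},&\|y_n\|\ge R.\end{cases}
\]
If $h$ is a polynomial vector field and $f$ grows polynomially, then \textbf{(B5)} holds for some $R_0$. By Theorem~\ref{gas}, this one rule converges a.s.\ to the equilibrium $y^*$ of every globally asymptotically stable polynomial system, whatever its dimension, degree and coefficients. If $\|y^*\|<R$, it alters only finitely many steps.
\end{example}

\begin{example}
Let $d\ge2$, and consider deterministic stabilizing rules with $\gamma_n\le1$. Under a known Lipschitz bound, the best order of growth of $t_n$ that they can guarantee is $\log n$. Under the bound $\omega(r)=r(1+\log(1/r))$, $r\le1$, it is $\log\log n$. If only a H\"older bound $\omega(r)=r^\nu\wedge1$ with $0<\nu<1$ is known, no rule of any kind stabilizes the whole class.
\end{example}

\end{document}
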